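\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\gap}{\vspace{0.05in}}
\DeclareMathOperator{\sgn}{sgn}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Progressive Integer Programming for Mixed-norm Clustering:\\
Lower Bounds that Survive Perturbation of the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the $\ell_{p,q}$ clustering model of Liu, Peng, Xie, Yuan, and
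Pang, observations are assigned in the $\ell_q$ norm and the loss is measured in
the $\ell_p$ norm. Their progressive integer programming (PIP) method terminates
finitely, at a local minimizer if a separation condition holds. For
$(p,q)=(2,1)$, we show that small noise in the data neither makes termination
fast nor makes the condition unnecessary. With three clusters, we construct
$N=d^{O(1)}$ observations in $[-5,5]^d$ on which exact PIP (optimal subproblem
solutions, no descent tolerance), started from $K$-means++, solves
$2^{\Omega(d)}$ mixed-integer programs with high probability. This holds under
every perturbation of at most $N^{-3/4}$ per coordinate. Hence the smoothed
complexity of PIP is exponential in the dimension, whereas that of Lloyd's method
is polynomial. Under perturbations of the same size, computing the output of PIP
is PSPACE-hard, and deciding whether the output is a local minimizer is
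coNP-hard. For two nonempty clusters with unconstrained centers, in contrast, a
polynomial-time test decides strong center-local optimality for almost all data.
Finally, for both mixed norm pairs and two clusters, the alternating method can
have period $2^n$ on $n^{O(1)}$ observations, and deciding its convergence from a
given start is PSPACE-hard, again under inverse-polynomial perturbations.
\end{abstract}

\section{Introduction}\label{sec:intro}

Center-based clustering summarizes observations $\xi^1,\ldots,\xi^N\in\R^d$ by
centers $c^1,\ldots,c^K$. The $K$-means and $K$-medians models use one norm both
to assign the observations and to measure the fit. Liu, Peng, Xie, Yuan, and Pang
\cite{LPXYP} proposed to choose the two norms separately. With
$[m]\triangleq\{1,\ldots,m\}$, $p,q\in\{1,2\}$, and a convex set $\mathcal C$ of
allowed centers, their model is, up to a factor $N$ in the objective,
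\begin{equation}\label{eq:model}
\begin{array}{cl}
\underset{\bc\in\mathcal C,\ \bz\in\{0,1\}^{N\times K}}{\mbox{\bf minimize}}
& \displaystyle\Phi(\bc,\bz)\triangleq
\sum_{s=1}^N\sum_{k=1}^K z_{sk}\,\|\xi^s-c^k\|_p^p\\[0.2in]
\mbox{\bf subject to} & \sum_{k} z_{sk}=1\quad\forall\,s,\\[0.05in]
& z_{sk}=1\ \Longrightarrow\ \|\xi^s-c^k\|_q\le\|\xi^s-c^l\|_q
\quad\forall\,s,k,l.
\end{array}
\end{equation}
A feasible pair is a {\sl local minimizer} if no feasible pair with nearby
centers and the same assignment is better. It is a {\sl strong center-local
minimizer} if this remains true when the assignment may change.

For $q=1$, the model is solved in \cite{LPXYP} by progressive integer programming
(PIP), an approach developed for Heaviside composite problems \cite{FLP}. Each
step fixes the confident assignments, linearizes the concave part of the
nearest-center constraints, and solves the resulting mixed-integer program. By
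\cite[Theorem~4 and Proposition~5]{LPXYP}, the method stops after finitely many
steps, and its output is a strong center-local minimizer under the
{\sl separation condition} that $c^k_j\ne\xi^s_j$ for all $s,k,j$. No useful bound
on the number of steps is given. The authors ask whether separation can be
weakened and whether efficiently verifiable certificates exist. They also note
that the Lloyd-type alternating method may cycle when $p\neq q$, and leave its
convergence theory open.

The history of $K$-means suggests that such difficulties should disappear on noisy
data. Lloyd's method can take exponentially many steps \cite{Vattani}, its outcome
is PSPACE-hard to compute \cite{RW}, and a related local search problem is
PLS-hard \cite{MMRS}. The bad instances for Lloyd's method are fragile, however.
In the smoothed model of Spielman and Teng \cite{ST}, Arthur, Manthey, and
R\"oglin \cite{AMR} proved that after Gaussian noise is added to bounded data, the
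expected number of iterations is polynomial in the size of the instance and the
inverse noise level. A modified Lloyd method also guarantees local optimality
\cite{LMT}. Since separation resembles a general position condition, one might
expect PIP to be fast and correct on perturbed data.

We show that it is neither, because of the mixing of the norms. Suppose that each
coordinate of an observation lies above, or below, the corresponding coordinates
of two centers. Then its position cancels from the difference of its two $\ell_1$
distances, and only a vector of signs remains. Since the loss is measured in
another norm, moving this observation to the other cluster can cost a fixed
amount even at a tie. It then acts on the centers as a linear constraint whose
coefficients are {\sl unaffected by noise}. With a third center, absolute values
can be encoded just as exactly.

The closest earlier result that we know is due to Michel and Scott \cite{MS}. They
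show that 3-FLIP for Max-Cut has smoothed executions of length
$2^{\Omega(\sqrt n)}$, with much larger noise than ours but with adversarially
chosen moves. Our bound holds for every execution of a method that optimizes each
step globally. Hardness under smoothing is also known for Nash equilibria
\cite{CDT}, and the hardness of testing local optimality on unperturbed instances
goes back to \cite{MK}. The lower bounds for difference-of-convex iterations in
\cite{AKZ,GT} concern rates of convergence on general function classes. Gravin and
Jia \cite{GJ} compare $\ell_1$ and $\ell_2$ clustering, but study approximation
ratios rather than the model \eqref{eq:model}. Our contributions are the
following.

\gap

\noindent$\bullet$ For $(p,q)=(2,1)$ and $K=3$, exact PIP can need $2^{\Omega(d)}$
subproblems on $d^{O(1)}$ observations, and its output is PSPACE-hard to compute.
Both claims hold under all perturbations of at most $N^{-3/4}$ per coordinate and,
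with high probability, from a $K$-means++ start (Theorem~\ref{th:main}).

\gap

\noindent$\bullet$ In the same setting, it is coNP-hard to tell whether PIP has
stopped at a global minimizer or at a point that is not even a local minimizer
(Theorem~\ref{th:sat}). For two nonempty clusters with unconstrained centers, a
polynomial-time test of strong center-local optimality is correct for almost all
data (Theorem~\ref{th:two}).

\gap

\noindent$\bullet$ For $K=2$ and both mixed pairs, the alternating method
simulates polynomial-space computation from a suitable start, under all
perturbations of at most $N^{-3}$ per coordinate (Theorem~\ref{th:alter}).

\gap

Section~\ref{sec:embed} develops the encoding, and Section~\ref{sec:exp} derives
the lower bound for PIP. Sections~\ref{sec:cert} and~\ref{sec:alter} treat
certificates and the alternating method. We close with some open questions.

\section{The PIP Method and a Noise-free Encoding}\label{sec:embed}

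Until Subsection~\ref{subsec:two}, we take $(p,q)=(2,1)$ and $K=3$, and
$\mathcal C$ is any bounded convex set containing $[-5,5]^{3d}$. Unmarked norms
are Euclidean, $\one_S$ is the indicator vector of $S$, $\one$ is the all-ones
vector, and $\sgn(0)=0$.

We first recall \cite[Algorithms~1 and~2]{LPXYP}. A {\sl pass} starts from a
feasible incumbent $(\bar\bc,\bar\bz)$ and a temperature $\tau$. For each $s$ it
computes probabilities $\rho_{sk}$, $k\in[3]$, proportional to
$\exp(-\|\xi^s-\bar c^k\|_1/\tau)$. It fixes $z_{sk}=1$ if $\rho_{sk}\ge1/2$, and
$z_{sk}=0$ if $\rho_{sk}<1/3-\varepsilon$. The {\sl subproblem} minimizes $\Phi$
under these fixings, with the nearest-center constraints replaced by the stronger
constraints
\begin{equation}\label{eq:lin}
z_{sk}=1\ \Longrightarrow\ \|\xi^s-c^k\|_1\le
\big\langle\sgn(\xi^s-\bar c^{\,l}),\,\xi^s-c^l\big\rangle\qquad\forall\,l\ne k.
\end{equation}
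For pairs fixed at one, \eqref{eq:lin} is imposed only on a working set, which is
initially empty. The computed centers receive their cheapest feasible assignment.
If this improves on the incumbent, the pass is a {\sl descent} and the new pair is
accepted. Otherwise, the fixed pairs that violate the nearest-center condition
enter the working set and the subproblem is solved again; if there are none, the
pass is {\sl stable}. After a stable pass the temperature is raised, until a given
maximum is exceeded.

\begin{assumption}[Exact PIP]\label{ass:exact}
The subproblems are solved to global optimality, in exact arithmetic and with a
valid big-$M$ constant, and every strict decrease is accepted. The numbers
$\varepsilon\in(0,1/3)$ and $\tau_0>0$ are fixed, and all temperatures are at
least $\tau_0$.
\end{assumption}

\subsection{The construction of the data}

We shall encode a nonconvex cone of the form
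\[
\cP\triangleq\{\,w\in\R^m\mid Aw\ge0,\ \ y_i\le|x_i|\ \ \forall\,i\in I\,\},
\qquad A\in\{0,\pm1,\pm2\}^{m'\times m}.
\]
Here $I\neq\emptyset$, and $g$ and the $x_i,y_i$ are distinct named components of
$w$. For $\sigma\in\{0,\pm1\}^I$, let $\cP(\sigma)\subseteq\cP$ be the polyhedral
cone obtained by replacing $|x_i|$ with $\sigma_ix_i$. We require that
$\cP(0)=\{0\}$, and we fix an initial sign vector $\sigma^1\in\{\pm1\}^I$.

Let $Z\triangleq Z_0(m+m')$, where the integer $Z_0\ge10^6$ depends only on
$\tau_0$ and $\varepsilon$ and is so large that $\gamma\triangleq11/Z_0$ satisfies
\begin{equation}\label{eq:gamma}
e^{-\gamma/\tau_0}+e^{-5/\tau_0}>1\quad\mbox{and}\quad
e^{-\gamma/\tau_0}\ge1-3\varepsilon.
\end{equation}
The dimension is $d\triangleq4m+3$. Coordinates $1,2,3$ form the {\sl frame}. Each
component of $w$ owns four further coordinates, two positive and two negative. The
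linear map $L:\R^m\to\R^d$ writes each component into its positive coordinates,
its negative into its negative coordinates, and zero into the frame. Thus
$\|Lw\|=2\|w\|$ and $\one^\top L=0$. For $i\in I$, choose a positive coordinate
$i^+$ and a negative coordinate $i^-$ of $x_i$, and a negative coordinate $i^0$ of
$y_i$. Put $X\triangleq\{i^+,i^-\mid i\in I\}$, $Y\triangleq\{i^0\mid i\in I\}$,
and
\[
a^1\triangleq e_1,\qquad a^2\triangleq e_2,\qquad a^3\triangleq2e_3-\one_X/|X|,
\]
so that $\one^\top a^k=1$ for all $k$. Every observation has a {\sl home} cluster.
The $k$-th {\sl bulk} has home $k$ and consists of copies of $\hat a^k$, where
\[
\hat a^1\triangleq a^1+Z^{-6}\one_X,\qquad
\hat a^2\triangleq a^2+L\Big(Z^{-5}e_g+Z^{-6}\sum_{i\in I}\sigma^1_ie_{x_i}\Big),
\qquad\hat a^3\triangleq a^3.
\]
There are $Z^{11}$ copies for $k=1$ and $Z^9$ copies for $k=2,3$. The remaining
observations, called {\sl guards}, are of three kinds.

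\gap

\noindent(G1) For each $k\in[3]$, the point $3\cdot\one+2e_k$, with home $k$.

\gap

\noindent(G2) Points $3\cdot\one+2e_k-6\cdot\one_{S\cup\{k'\}}$ with home $k$,
where $\{k,l,k'\}=[3]$. For $(k,l)=(1,3)$ and $(3,1)$, we use $S=\emptyset$ and
each singleton in $Y$. For $(k,l)=(1,2)$ and $(2,1)$, we use $S=\emptyset$ and
each pair consisting of a positive and a negative coordinate of one component. For
$(k,l)=(1,2)$ we also use, for each row of $A$, a set $S$ outside the frame such
that $\one_S^\top L$ is that row.

\gap

\noindent(G3) For each $i\in I$, the {\sl probe}
$3\cdot\one+2e_1-6e_{i^0}-3e_{i^+}-3e_{i^-}$, with home $1$.

\gap

There are at most $20(m+m')$ guards, so $Z^{11}\le N\le2Z^{11}$. All points lie in
$[-5,5]^d$. An {\sl admissible perturbation} moves each coordinate of each
observation, copies being treated separately, by at most $N^{-3/4}\le Z^{-8}$. We
fix an arbitrary one. The {\sl nominal position} of a guard is the vector listed
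above, and that of a point of the $k$-th bulk is $a^k$. Since
$\|\hat a^k-a^k\|\le3Z^{-5}$, every observation is within $1/(2Z)$ of its nominal
position. For $j=i^\pm$, let $\pi_j\in[-Z^{-8},Z^{-8}]$ be the $j$-th coordinate
of the perturbed probe $i$.

Let $\bz^*$ send every observation home, and let $n_k$ and $\mu^k$ be the sizes
and means of its clusters. Then
\[
\Phi(\bc,\bz^*)=\Phi_0+Q(\bc),\qquad
Q(\bc)\triangleq\sum_{k=1}^3n_k\|c^k-\mu^k\|^2.
\]
Each guard is within $8\sqrt d$ of each $\hat a^k$, and each bulk point is within
$\sqrt d\,Z^{-8}$ of its $\hat a^k$. Taking $c^k=\hat a^k$ therefore gives
$\Phi_0\le Z^2$. Likewise, if $\mu$ is the mean of the $k$-th bulk together with
any set of guards, for instance $\mu=\mu^k$, then
\begin{equation}\label{eq:mean}
\|\mu-\hat a^k\|\le\sqrt d\,Z^{-8}+160(m+m')\sqrt d\,Z^{-9}\le Z^{-7}.
\end{equation}

\subsection{The feasible pairs of low cost}

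Let $\cN\triangleq\{\bc\mid\|c^k-a^k\|\le1/Z\ \ \forall\,k\}$. The first
proposition confines all competitive solutions, feasible or not, to this set.

\begin{proposition}[Confinement]\label{pr:confine}
The following statements hold.

\noindent(A) If $\bc\in\cN$ and $\bz\ne\bz^*$, then
$\Phi(\bc,\bz)\ge\Phi(\bc,\bz^*)+1/2$.

\noindent(B) If $\Phi(\bc,\bz)\le\Phi_0+1/4$, then $\bc\in\cN$ and $\bz=\bz^*$
after the clusters are renumbered.

\noindent(C) If $Q(\bc)\le1/4$, then $\bc\in\cN$.
\end{proposition}

\begin{proof}
For a nominal guard $\xi$, consider the score
$\|\xi\|^2-\|\xi-a^l\|^2=2\langle\xi,a^l\rangle-\|a^l\|^2$. For $l=1,2$, it is $9$
if $l$ is the home and at most $5$ otherwise. For $l=3$ we have
$4<\|a^3\|^2\le4.5$, so the score is at least $9.5$ if $3$ is the home. If not,
then either $\xi_3=-3$, or $\xi_3=3$ and $\xi\ge0$ on $X$, and the score is below
$8$. Hence each nominal position, in the bulk too, is closer to its home $a^k$
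than to the other $a^l$ by at least $1$ in squared distance. Passing to the actual
data and to $\bc\in\cN$ changes each squared distance by at most
$28\sqrt d/Z+4/Z^2<1/4$. This proves (A).

If no center is within $1/Z$ of $a^k$, then the $k$-th bulk costs at least
$Z^9/(2Z)^2>\Phi_0+1/4$. With (A), this proves (B). Finally, $Q(\bc)\le1/4$ gives
$\|c^k-\mu^k\|\le Z^{-9/2}$, and (C) follows from \eqref{eq:mean}.
\end{proof}

In the next proposition, the perturbation enters only through the numbers
$\pi_j$.

\begin{proposition}[Feasibility]\label{pr:feas}
For $\bc\in\cN$, the pair $(\bc,\bz^*)$ is feasible to \eqref{eq:model} if and
only if

\noindent(F1) $\one^\top c^1=\one^\top c^2=\one^\top c^3$, \ $c^1_3=c^2_3$, \ and
$c^1_j=c^3_j$ for all $j\in Y\cup\{2\}$;

\noindent(F2) outside the frame, $c^2-c^1=Lw$ for some $w$ with $Aw\ge0$;

\noindent(F3) $r_j\triangleq\pi_j-c^1_j\ge0$ for all $j\in X$;

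\noindent(F4) $y_i\le(x_i-r_{i^+})_++(-x_i-r_{i^-})_+$ for all $i\in I$.

\noindent We call $w$ the {\sl code} of $\bc$. These conditions imply $w\in\cP$.
\end{proposition}

\begin{proof}
Since $\|a^k-a^l\|_1\ge2$ for $k\neq l$, bulk points are strictly $\ell_1$-nearest
to their home centers throughout $\cN$. For guards we use the identity
\begin{equation}\label{eq:l1}
\|\xi-c\|_1=\one^\top\xi-\one^\top c+2\sum_j(c_j-\xi_j)_+.
\end{equation}
On $\cN$, all center coordinates lie in $(-1,2.1)$, and $c^3_j<\pi_j$ for
$j\in X$. Every guard coordinate other than the $\pi_j$ has modulus above $2.9$.
The guard (G1) with home $k$ thus requires $\one^\top c^k\ge\one^\top c^l$ for all
$l$. So the three guards (G1) say exactly that the three sums agree. Assume that
they do.

A guard (G2), with $S'=S\cup\{k'\}$, requires $\one_{S'}^\top c^k$ to be at most
both $\one_{S'}^\top c^l$ and $\one_{S'}^\top c^{k'}$. The second requirement is
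automatic, because $\one_{S'}^\top a^k=\one_{S'}^\top a^l=0$ and
$\one_{S'}^\top a^{k'}\ge1$. The first, taken over all listed choices, is the rest
of (F1) together with (F2).

By \eqref{eq:l1}, half the distance from probe $i$ to $c^k$ is
$c^k_{i^0}+\sum_{j=i^\pm}(c^k_j-\pi_j)_+$, up to a term independent of $k$. As
$c^1_{i^0}=c^3_{i^0}$, the comparison of $k=1$ with $k=3$ reads
$\sum_{j=i^\pm}(c^1_j-\pi_j)_+\le0$, which is (F3). The comparison with $k=2$ is
then (F4), since $c^1_{i^0}-c^2_{i^0}=y_i$ and
$c^2_{i^\pm}-\pi_{i^\pm}=\pm x_i-r_{i^\pm}$. Lastly, (F3) and (F4) give
$y_i\le|x_i|$.
\end{proof}

Let $\Gamma(\sigma)$ be the polyhedron of all $\bc\in\R^{3d}$ that satisfy
(F1)--(F3) and have code in $\cP(\sigma)$. Let $\bc(\sigma)$ be the unique
minimizer of $Q$ on $\Gamma(\sigma)$. We show that the first bulk pushes $c^1$
exactly onto the values $\pi_j$, which removes the noise from (F4) too.

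\begin{proposition}[Reduction to a projection]\label{pr:proj}
Let $\bc=\bc(\sigma)$ have code $w$.

\noindent(A) $Q(\bc)\le1/4$, $r=0$, and $(\bc,\bz^*)$ is feasible to
\eqref{eq:model}.

\noindent(B) There is a vector $w^\circ$ with $\|w^\circ-e_g\|\le Z^{-1/2}$ such
that adding $L(w'-w)$ to $c^2$ turns $Q$ into $4n_2\|w'-Z^{-5}w^\circ\|^2$ plus a
constant independent of $w'$. Moreover, $Z^5w$ is the Euclidean projection of
$w^\circ$ onto $\cP(\sigma)$.
\end{proposition}

\begin{proof}
The centers $a^k+\sum_{j\in X}\pi_je_j$ lie in $\Gamma(\sigma)$, with code zero.
By \eqref{eq:mean}, their distances to $\mu^k$ are at most $2\sqrt d\,Z^{-6}$ for
$k=1$ and $4Z^{-5}$ for $k=2,3$. Hence $Q(\bc)\le(8d+64)/Z<1/4$.

Suppose that $r_j>0$. Raising coordinate $j$ of all three centers by the same
small amount keeps $\bc$ in $\Gamma(\sigma)$, and changes $Q$ at the rate
$2\sum_kn_k(c^k_j-\mu^k_j)$. We have
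\[
n_1(c^1_j-\mu^1_j)\le Z^{11}(Z^{-8}-Z^{-6}+Z^{-7})\le-Z^5/2,\qquad
n_k|c^k_j-\mu^k_j|\le\sqrt{n_kQ(\bc)}\le Z^{9/2}\quad(k=2,3).
\]
The rate is negative, a contradiction. So $r=0$ and (F4) holds. Feasibility
follows from Propositions~\ref{pr:confine}(C) and~\ref{pr:feas}.

The formula in (B) holds with $w^\circ\triangleq\frac14Z^5L^\top(\mu^2-c^1)$,
because $L^\top L$ is four times the identity. Now
$\frac14Z^5L^\top(\hat a^2-\hat a^1)=e_g+Z^{-1}\sum_i\sigma^1_ie_{x_i}$ and
$\|c^1-\mu^1\|\le Z^{-11/2}/2$. With \eqref{eq:mean}, this yields
\[
\|w^\circ-e_g\|\le\sqrt m/Z+Z^{-2}+Z^{-1/2}/4\le Z^{-1/2}.
\]
The change of $c^2$ preserves (F1) and (F3) and produces the code $w'$. Hence $w$
minimizes $\|w'-Z^{-5}w^\circ\|$ over the cone $\cP(\sigma)$.
\end{proof}

\subsection{The passes and the initialization}

We say that $\bar\bc\in\cN$ has {\sl type} $\sigma$ if, for all $i\in I$,
\[
\sgn(\bar c^2_{i^\pm}-\pi_{i^\pm})=\pm\sigma_i\quad\mbox{and}\quad
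\sgn(\bar c^1_{i^+}-\pi_{i^+})=\sgn(\bar c^1_{i^-}-\pi_{i^-}).
\]
Since $r=0$ at $\bc(\sigma)$, the type of $\bc(\sigma)$ is $\sgn(x)$, where $x$ is
taken from its code. From here on, we identify solutions that differ only in the
numbering of the clusters.

\begin{proposition}[One pass]\label{pr:pass}
Under Assumption~\ref{ass:exact}, a pass from an incumbent of type $\sigma$ solves
one subproblem, whose only optimal solution is $(\bc(\sigma),\bz^*)$. The pass
accepts this pair if it is better than the incumbent, and is stable otherwise.
\end{proposition}

\begin{proof}
We first examine the fixings. By \eqref{eq:l1}, each nominal guard is
$\ell_1$-nearest to its home $a^k$, and is tied with at least one other $a^l$. For
the actual guard, the home center and at least one other center of $\bar\bc$ are
therefore within $4\sqrt d/Z\le\gamma$ of the least distance. All three are within
$5$ of it, since $\|a^k-a^l\|_1\le4$. By \eqref{eq:gamma},
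\[
\max_k\rho_{sk}\le\frac1{1+e^{-\gamma/\tau}+e^{-5/\tau}}<\frac12,\qquad
\rho_{s,\rm home}\ge\frac{e^{-\gamma/\tau}}3\ge\frac13-\varepsilon.
\]
For a bulk point, the home has strictly the largest probability. So $\bz^*$
respects the fixings. No guard is fixed at one, so \eqref{eq:lin} is imposed for
every guard.

Next, we show that $(\bc(\sigma),\bz^*)$ satisfies \eqref{eq:lin}. For a bulk
point, the left side is below $1$, and the right side is at least
$\|\xi^s-\bar c^{\,l}\|_1-\|c^l-\bar c^{\,l}\|_1>1$. For a guard, the right side is
\eqref{eq:l1} with $(c^l_j-\xi_j)_+$ replaced by $\theta_j(c^l_j-\xi_j)$, where
$\theta_j=\frac12(1+\sgn(\bar c^{\,l}_j-\xi_j))$. This is exact on $\cN$, except
when probe $i$ is compared with center $2$. Under (F1)--(F3), that constraint
reads
\begin{equation}\label{eq:probe}
y_i\le\theta_{i^+}(x_i-r_{i^+})+\theta_{i^-}(-x_i-r_{i^-}).
\end{equation}
Here $\theta_{i^\pm}=(1\pm\sigma_i)/2$ and $r=0$, so it is $y_i\le\sigma_ix_i$,
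which holds.

Any optimal solution $(\bc,\bz)$ of the subproblem thus has value at most
$\Phi_0+Q(\bc(\sigma))\le\Phi_0+1/4$. After renumbering, $\bc\in\cN$ and
$\bz=\bz^*$. The guards satisfy \eqref{eq:lin}, so the pair is feasible to
\eqref{eq:model}, and (F1)--(F3) hold. Let $l$ be the old number of the center now
numbered $2$. For probe $i$, the coefficients $\theta_j$ with $j\neq i^\pm$ do not
depend on $l$. Hence \eqref{eq:probe} holds with $\theta_{i^\pm}$ computed from
$\bar c^{\,l}$. If $l=2$, it implies $y_i\le\sigma_ix_i$. If $l\ne2$, then
$\theta_{i^+}=\theta_{i^-}$, so $y_i\le0$ for all $i$ and $w\in\cP(0)=\{0\}$. In
both cases $\bc\in\Gamma(\sigma)$, whence $\bc=\bc(\sigma)$.

By Proposition~\ref{pr:confine}(A), the cheapest feasible assignment for these
centers is $\bz^*$. No fixed pair is violated, so the pass ends as claimed.
\end{proof}

Call a start $\bar\bc$ {\sl regular} if $\|\bar c^k-\hat a^k\|\le Z^{-7}$ for all
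$k$. The experiments in \cite{LPXYP} typically start PIP from $K$-means++ followed
by alternating steps. Such a step makes $\ell_1$-nearest assignments and then
takes means. Recall that $K$-means++ \cite{AV} draws its first center uniformly
from the data, and each later one with probability proportional to the squared
distance to the nearest center already drawn.

\begin{proposition}[The usual start is regular]\label{pr:start}
With probability at least $1-N^{-1/2}$, $K$-means++ returns a regular start.
Alternating steps preserve regularity. Under Assumption~\ref{ass:exact}, the first
pass from a regular start is a descent to $(\bc(\sigma^1),\bz^*)$.
\end{proposition}

\begin{proof}
The first draw is a guard with probability at most $Z^{-10}$. Suppose that the
draws so far come from distinct bulks. Then the guards and these bulks have total
weight at most $Z^2$, whereas a new bulk has weight at least $Z^9$. So one point
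is drawn from each bulk, except with probability at most $3Z^{-7}\le N^{-1/2}$.
Such a start is regular. An alternating step from a point of $\cN$ sends each bulk
home, so the new centers are regular by \eqref{eq:mean}.

At a regular start, $\bar c^2_{i^\pm}-\pi_{i^\pm}$ has sign $\pm\sigma^1_i$, and
$\bar c^1_j>\pi_j$ on $X$. The start therefore has type $\sigma^1$ and violates
(F3). Thus $\bar\bz\ne\bz^*$, and its value is at least $\Phi_0+1/2$. Now apply
Proposition~\ref{pr:pass}.
\end{proof}

In summary, on every admissible perturbation PIP repeats one operation: it
projects a vector close to $e_g$ onto $\cP(\sigma)$, and replaces $\sigma$ by
$\sgn(x)$.

\section{An Exponential Lower Bound for the PIP Method}\label{sec:exp}

\subsection{A cone that evaluates a circuit}

We now choose $\cP$ so that this operation evaluates a Boolean circuit. We use the
standard linear relaxation of a circuit \cite{Valiant}, in two homogenized copies
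as in disjunctive programming \cite{Balas}. The copies take turns. The active one
reads its input from $\sigma$ and writes its output, at a very small scale, into
the signs that the other will read.

Let $f:\{0,1\}^n\to\{0,1\}^n$ be computed by a NAND circuit with $\kappa\ge n$
wires, counting inputs and gate outputs. Put
\[
\phi(b)\triangleq\tfrac12+\sum_{j=1}^n2^{-j-1}b_j,\qquad
\eta\triangleq2^{-3\kappa-6},\qquad\mbox{so that}\quad
n(2+2^{\kappa+1})\eta\le2^{-n-5}.
\]
For each side $\nu\in\{0,1\}$, with $\nu'=1-\nu$, introduce a scale $h_\nu\ge0$
and a variable in $[0,h_\nu]$ for each wire. For a gate with inputs
$\omega',\omega''$ and output $\omega$, impose
\begin{equation}\label{eq:gate}
\omega\ge h_\nu-\omega',\qquad\omega\ge h_\nu-\omega'',\qquad
\omega\le2h_\nu-\omega'-\omega''.
\end{equation}
Denote the input and output wires by $u_{\nu j}$ and $f_{\nu j}$. Let
$I\triangleq\{0,1\}\times[n]$, and for $(\nu,j)\in I$ impose
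\begin{gather}
|\lambda_{\nu j}|\le\eta h_\nu,\qquad
\eta h_\nu-2(h_\nu-f_{\nu j})\le\lambda_{\nu j}\le2f_{\nu j}-\eta h_\nu,
\label{eq:signal}\\
x_{\nu j}=2u_{\nu j}-h_\nu+\lambda_{\nu'j},\qquad
y_{\nu j}=h_\nu+\psi_{\nu j},\qquad|\psi_{\nu j}|\le\eta h_{\nu'}.
\label{eq:register}
\end{gather}
Add two variables defined by
\[
H=h_0+h_1,\qquad
\Psi=\sum_\nu\Big(\frac{h_\nu}2+\sum_j2^{-j-1}u_{\nu j}\Big)
+\sum_{\nu,j}\psi_{\nu j}.
\]
The products $\eta h_\nu$ and the two sums in parentheses are represented by
auxiliary variables, through repeated halving and Horner's rule. All coefficients
then lie in $\{0,\pm1,\pm2\}$. The equation for $\Psi$ has $2n+3$ nonzero
coefficients, all $\pm1$, and every other constraint has at most four. Let $v$
collect the $m_0=O(\kappa)$ variables introduced so far. The constraints imply
\begin{equation}\label{eq:bounds}
\|v\|_\infty\le2H\quad\mbox{and}\quad H/3\le\Psi\le H.
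\end{equation}

Finally, we amplify $\Psi$ and $H$. Let $\Delta\triangleq4^{m_0}(2n+3)$, and let
$T=O(\kappa)$ be the least integer with $2^T\ge400\sqrt{m_0}\,\Delta^2$. Add two
doubling chains of length $T$, ending in $g=2^T\Psi$ and $\hat h=2^TH$. Then
\[
w=(v,\,g\zeta,\,\hat h\zeta),\qquad\zeta\triangleq(2^{1-T},\ldots,\tfrac12,1),
\qquad1\le\|\zeta\|^2<\tfrac43.
\]
This defines $\cP$, with $m+m'=O(\kappa)$. On $\cP(0)$, \eqref{eq:register} gives
$h_\nu\le\eta h_{\nu'}$ for both $\nu$. So $H=0$, and $\cP(0)=\{0\}$ as required.
We say that $\sigma$ {\sl stores} $(b,b')$ if $\sigma_{0j}=2b_j-1$ and
$\sigma_{1j}=2b'_j-1$ for all $j$.

\begin{proposition}[One projection evaluates $f$]\label{pr:circuit}
Suppose that $\sigma$ stores $(b,b')$ with $\phi(b)>\phi(b')$, and that
$\|w^\circ-e_g\|\le1/100$. Then the projection of $w^\circ$ onto $\cP(\sigma)$ has
$h_0>0=h_1$, and its sign vector $\sgn(x)$ stores $(b,f(b))$. The same holds with
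the two sides exchanged.
\end{proposition}

\begin{proof}
We first maximize $\Psi$ over the polytope $\Pi$ of vectors $v$ that come from
$\cP(\sigma)$ and have $H=1$. Let $\delta_{0j}=|u_{0j}-h_0b_j|$ and
$\delta_{1j}=|u_{1j}-h_1b'_j|$. The constraint
$y_{\nu j}\le\sigma_{\nu j}x_{\nu j}$ is equivalent to
\begin{equation}\label{eq:slack}
\psi_{\nu j}\le\sigma_{\nu j}\lambda_{\nu'j}-2\delta_{\nu j}.
\end{equation}
In particular $\delta_{0j}\le\eta h_1$. Define the error of a wire on side $0$ as
its distance from $h_0$ times its Boolean value on input $b$. By \eqref{eq:gate},
the error at the output of a gate is at most the sum of the errors at its inputs.
All errors are thus at most $2^\kappa\eta h_1$, and \eqref{eq:signal} gives
\[
\big|\lambda_{0j}-\eta h_0(2f(b)_j-1)\big|\le2^{\kappa+1}\eta h_1.
\]
Let $\beta\triangleq\eta\sum_j\sigma_{1j}(2f(b)_j-1)$, so that $|\beta|\le n\eta$.
Substitute \eqref{eq:slack} into $\Psi$. A deviation $\delta_{\nu j}$ gains at
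most $2^{-j-1}\delta_{\nu j}$ and loses $2\delta_{\nu j}$. Since
$\phi(b)-\phi(b')\ge2^{-n-1}$, we obtain
\[
\Psi\le h_0(\phi(b)+\beta)+h_1\big(\phi(b')+n\eta+n2^{\kappa+1}\eta\big)
\le\phi(b)+\beta-2^{-n-2}h_1.
\]
When $h_1=0$, the constraints force side $0$ to evaluate the circuit on $b$, with
$\lambda_{0j}=\eta(2f(b)_j-1)$ and $\lambda_{1j}=\psi_{0j}=0$. The only remaining
freedom is $-\eta\le\psi_{1j}\le\sigma_{1j}\lambda_{0j}$. So $\Psi$ has a unique
maximizer $v^*$ on $\Pi$, with value $\Psi^*=\phi(b)+\beta$. At $v^*$,
\[
h_0=1,\qquad h_1=0,\qquad x_{0j}=2b_j-1,\qquad x_{1j}=\eta(2f(b)_j-1).
\]
It remains to show that the projection is a positive multiple of
$w^*\triangleq(2^{-T}v^*,\Psi^*\zeta,\zeta)\in\cP(\sigma)$.

By Cramer's rule and Hadamard's inequality, the entries of each vertex of $\Pi$
have a common denominator of at most $\Delta$. Every vertex other than $v^*$ thus
has $\Psi\le\Psi^*-\Delta^{-2}$. By \eqref{eq:bounds}, the diameter of $\Pi$ is at
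most $4\sqrt{m_0}$. Writing $v\in\Pi$ as a convex combination of vertices, we get
$\|v-v^*\|\le4\sqrt{m_0}\,\Delta^2(\Psi^*-\Psi)$. By homogeneity and the choice of
$T$, every $w\in\cP(\sigma)$ satisfies
\begin{equation}\label{eq:sharp}
\hat hw^*-w=(v',\,D\zeta,\,0),\quad\mbox{where}\quad
D\triangleq\Psi^*\hat h-g\ge0\ \mbox{ and }\ \|v'\|\le D/100.
\end{equation}

Now let $w$ be the projection. Then
$\|w\|^2=\langle w^\circ,w\rangle\le g+\|w\|/100$. Also
$\|w\|\ge\sqrt2\,\|\zeta\|g$, because $\hat h\ge g\ge0$. Hence
$\|w\|\le1/(\sqrt2\|\zeta\|)+1/100$ and $\|\zeta\|^2g\le0.51$. It follows that
\[
\langle w^\circ-w,(0,\zeta,0)\rangle\ge1-\|\zeta\|/100-0.51\ge0.47,
\quad\mbox{while}\quad\|w^\circ-w\|\le\|w^\circ\|\le1.01.
\]
The optimality condition of the projection and \eqref{eq:sharp} give
\[
0\ge\langle w^\circ-w,\,\hat hw^*-w\rangle\ge(0.47-0.0101)\,D.
\]
So $D=0$ and $w=\hat hw^*$. Finally, $w\ne0$, since $\|w^*\|\le2$ and hence
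$\langle w^\circ,w^*\rangle\ge1/3-2/100>0$.
\end{proof}

\subsection{The number of subproblems and the complexity of the output}

\begin{theorem}\label{th:main}
Let $(p,q)=(2,1)$ and $K=3$, and let Assumption~\ref{ass:exact} hold.

\noindent(A) For every $n\ge1$ there are $N=O(n^{11})$ observations in $[-5,5]^d$,
with $d=O(n)$, such that PIP makes exactly $2^n-1$ descents on every admissible
perturbation and from every regular start. No accepted iterate before the last is
a local minimizer.

\noindent(B) Add independent Gaussian noise of standard deviation $1/N$ to every
coordinate of these data. Start from $K$-means++ followed by any number of
alternating steps. Then PIP solves at least $2^n-1=2^{\Omega(d)}$ subproblems with
probability at least $1-2N^{-1/2}$.

\noindent(C) Computing the output of PIP from a given start is PSPACE-hard. The
reduction is valid for every admissible perturbation of its data and every regular
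start.
\end{theorem}

\begin{proof}
Suppose that $b^0,\ldots,b^R$ have strictly increasing values of $\phi$, that
$f(b^t)=b^{t+1}$ for $1\le t<R$, and that $f(b^R)=b^{R-1}$. For $t\in[R]$, let
$\sigma^t$ store $(b^t,b^{t-1})$ if $t$ is odd and $(b^{t-1},b^t)$ if $t$ is even.
Encode the cone of $f$ with initial sign vector $\sigma^1$.

By Propositions~\ref{pr:proj} and~\ref{pr:circuit}, $\bc(\sigma^t)$ has type
$\sigma^{t+1}$ for $t<R$, and $\bc(\sigma^R)$ has type $\sigma^R$. The first pass
descends to $\bc(\sigma^1)$ by Proposition~\ref{pr:start}. For $t<R$, the code of
$\bc(\sigma^t)$ satisfies $y_i\le|x_i|=\sigma^{t+1}_ix_i$, so
$\bc(\sigma^t)\in\Gamma(\sigma^{t+1})$. It differs from the unique minimizer
$\bc(\sigma^{t+1})$, because the two codes have $h_\nu>0$ on different sides. By
Proposition~\ref{pr:pass}, the next pass descends to $\bc(\sigma^{t+1})$. At
$\bc(\sigma^R)$, every pass is stable. So PIP makes exactly $R$ descents and
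returns $\bc(\sigma^R)$.

For $t<R$, the segment from $\bc(\sigma^t)$ to $\bc(\sigma^{t+1})$ lies in
$\cN\cap\Gamma(\sigma^{t+1})$ and has $r=0$. It is feasible with $\bz^*$ by
Proposition~\ref{pr:feas}, and $Q$ strictly decreases along it. Hence
$(\bc(\sigma^t),\bz^*)$ is not a local minimizer.

For (A), let $b^t$ be the $n$-bit binary expansion of $t$, and let $R=2^n-1$. The
map $f$ adds one, except that it sends $R$ to $R-1$. It has a circuit with
$\kappa=O(n)$.

For (B), the noise is admissible except with probability at most
$2Nd\,e^{-\sqrt N/2}\le N^{-1/2}$. The claim follows from (A) and
Proposition~\ref{pr:start}.

For (C), take a deterministic polynomial-space machine for a PSPACE-complete
language, and an input. Encode its configurations by $n'$ bits, one of which
records acceptance, and let the machine idle after halting. It halts in fewer than
$2^{n'}$ steps. Let $R=2^{n'+1}-1$, and let $b^t$ be the $(n'+1)$-bit expansion of
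$t$ followed by the configuration at time $t$. The map $f$ advances the counter
and the machine, except that at counter value $R$ it decrements the counter. Its
circuit, and hence the data, can be built in polynomial time. The acceptance bit
of $b^R$ is the sign of a known coordinate of $c^2-c^1$ in the output, where $c^1$
and $c^2$ are the centers near $e_1$ and $e_2$.
\end{proof}

\begin{remark}[Sharpness]
The theorem covers temperatures so high that no binary variable is fixed. In that
regime, the subproblem depends only on the signs in \eqref{eq:lin}, which take at
most $(2N+1)^{Kd}$ values. If the solver's answer depends only on the subproblem,
each sign pattern yields at most one descent. The exponent in (A) is then optimal
up to a factor $O(\log N)$. Note also that when $\mathcal C$ is a box, deciding
whether the {\sl global} optimal value is at most a given number is in NP: guess
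the assignment and the signs, and solve a convex quadratic program. By (C),
predicting PIP is harder than this, unless $\rm NP=PSPACE$.
\end{remark}

\begin{remark}[Tolerances]
The theorem concerns exact termination, as does the bound of \cite{AMR}. Our
accepted iterates share one partition, and their values of $\Phi$ differ by at
most $1/4$. A fixed tolerance in the descent test, as in the implementation of
\cite{LPXYP}, cuts such a run short, but the local optimality guarantee of that
paper then no longer applies. We have not optimized the exponents or the
constants.
\end{remark}

\section{Certificates of Local Optimality}\label{sec:cert}

\subsection{The case of three clusters}

Since $r=0$ at $\bc(\sigma)$, the separation condition fails at the output of PIP
on an entire open set of data. The next theorem shows that this failure cannot be
repaired efficiently, unless $\rm P=NP$.

\begin{theorem}\label{th:sat}
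Let $(p,q)=(2,1)$ and $K=3$, and let Assumption~\ref{ass:exact} hold. From a
nonempty 3-CNF formula with three distinct variables per clause, one can construct
in polynomial time a data set with the following property. On every admissible
perturbation and from every regular start, PIP stops after one descent, at a pair
that is computable in polynomial time if the data are rational. For this pair, the
following statements are equivalent:

\noindent(A) the formula is unsatisfiable;

\noindent(B) the pair is a global minimizer of \eqref{eq:model};

\noindent(C) the pair is a strong center-local minimizer of \eqref{eq:model};

\noindent(D) the pair is a local minimizer of \eqref{eq:model}.
\end{theorem}

\begin{proof}
Let $I$ index the variables of the formula, and let $w=(g,x,y)$. Impose $y_i=g$
and $-g\le x_i\le g$. For each clause, require the sum of its three literals to be
at least $-g$, where a literal is read as $x_i$ or $-x_i$. The nonzero points of
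$\cP$ are those with $g>0$, $y=g\one$, and $x/g\in\{\pm1\}^I$ a satisfying
assignment. Let $\sigma^1$ falsify the first clause. Then
$\cP(\sigma^1)=\cP(0)=\{0\}$. The first pass thus leads to
$\bc(\sigma^1)=\bc(0)$, which has type $0$, and all later passes are stable. Since
$w=0$ and $r=0$ there, $\bc(0)$ solves a least-squares problem with linear
equality constraints.

Suppose (A), so that $\cP=\{0\}$. By Propositions~\ref{pr:confine}
and~\ref{pr:feas}, any feasible pair that is at least as good as the output has
assignment $\bz^*$ and centers in $\Gamma(0)$. So it is the output, and (B) holds.
Clearly (B) $\Rightarrow$ (C) $\Rightarrow$ (D).

If (A) fails, take $w'\in\cP$ with $g=1$, so that $\|w'\|=\sqrt m$. The vector
$w^\circ$ of Proposition~\ref{pr:proj} satisfies
$\langle w^\circ,w'\rangle\ge1-\sqrt{m/Z}>0$. Adding a small positive multiple of
$Lw'$ to $c^2$ therefore lowers $Q$. It also preserves (F1)--(F4), so (D) fails.
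\end{proof}

\begin{remark}
Consider a polynomial-time verifier of certificates that never accepts a pair that
is not a local minimizer. Suppose that, for each unsatisfiable formula, it accepts
the output of PIP on {\sl at least one} admissible perturbation, where the
perturbation and the certificate have polynomial length. Guessing both would put
unsatisfiability in NP. So no such verifier exists unless $\rm NP=coNP$.
\end{remark}

\subsection{The case of two clusters}\label{subsec:two}

The third center was used to hold $c^1$ at a kink of the $\ell_1$ distance to the
probes. With two centers, the kinks that obstruct certification are almost surely
avoided by minimizers.

\begin{theorem}\label{th:two}
Let $(p,q)=(2,1)$, $K=2$, and $\mathcal C=\R^{2d}$. For a feasible pair
$(\bar\bc,\bar\bz)$ with two nonempty clusters, consider the following conditions,
which can be checked in polynomial time on rational input:

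\noindent(T1) every observation that is tied in the $\ell_1$ norm is strictly
closer to its own center in the $\ell_2$ norm;

\noindent(T2) $\bar c^{\,l}_j\ne\xi^s_j$ for all $j$ whenever $\bar z_{sl}=0$;

\noindent(T3) $\bar\bc$ minimizes $\Phi(\cdot,\bar\bz)$ subject to
\eqref{eq:lin}.

\noindent Together they imply strong center-local optimality. For all data outside
a Lebesgue null subset of $\R^{Nd}$, they are also necessary for it.
\end{theorem}

\begin{proof}
Condition (T3) says that $\bar\bc$ minimizes the linear function given by its own
gradient over a polyhedron, so it is checked by linear programming. Near
$\bar\bc$, only tied observations can change cluster, and by (T1) such a change
raises the objective by an amount bounded away from zero. By (T2), the constraints
\eqref{eq:lin} for $\bar\bz$ are exact near $\bar\bc$. So, given (T1) and (T2),
strong center-local optimality is equivalent to (T3) by convexity.

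It remains to prove (T1) and (T2) for strong center-local minimizers on almost all
data. The exceptional sets below are semialgebraic, hence measurable. By Fubini's
theorem, it suffices to vary one entry $t=\xi^s_j$, with the others frozen, and to
show that only countably many values of $t$ are exceptional.

Suppose that (T2) fails at $(s,j)$, say with $s$ in cluster $1$ and
$\bar c^2_j=t$. If $\bar c^1_j=\bar c^2_j$, then translating both centers in
coordinate $j$ preserves feasibility. So $t$ is the mean of all $N\ge2$ entries in
that coordinate, and this determines $t$. Otherwise, assume by symmetry that
$\bar c^1_j>\bar c^2_j$. Define a convex set $\Omega$ by $c^1_j\ge c^2_j$ and the
constraints \eqref{eq:lin} for $\bar\bz$, with one change: for observation $s$,
the contribution of coordinate $j$ to the right side minus the left side is
replaced by $c^2_j-c^1_j$. On $\Omega$ we have
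$c^2_j-c^1_j\le|t-c^2_j|-|t-c^1_j|$, with equality at $\bar\bc$. Hence $\Omega$
contains $\bar\bc$ and consists of feasible centers, so $\bar\bc$ minimizes
$\Phi(\cdot,\bar\bz)$ on $\Omega$.

The pair $(\bar\bz,\Omega)$ belongs to a finite family that does not depend on
$t$. Suppose that two exceptional values share this pair, and write $\delta$ for
differences between the two. Adding their optimality conditions gives
\[
n_1\|\delta c^1\|^2+n_2\|\delta c^2\|^2\le\delta t\cdot\delta c^1_j,
\]
where $n_1,n_2\ge1$ are the cluster sizes. As $\delta c^2_j=\delta t$, this forces
$\delta t=0$. So there are finitely many such values.

Suppose that (T1) fails at $s$. By optimality, $s$ is then tied in both norms. Let
$\bz^k$ be $\bar\bz$ with $s$ placed in cluster $k$. Outside the null set where
all observations coincide, we have $\bar c^1\ne\bar c^2$. Indeed, if the centers
were equal, moving one of them slightly along a coordinate axis toward an
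observation, and reassigning, would lower the cost. So assume
$\bar c^1_j>\bar c^2_j$. Choose a compact rational box $B\ni\bar\bc$ on which the
pair is optimal, and a rational $\alpha$ with $c^1_j>\alpha>c^2_j$ on $B$. Define
\[
V_k(t)\triangleq\min\{\,\Phi(\bc,\bz^k)-(t-\alpha)^2\mid
\bc\in B,\ (\bc,\bz^k)\mbox{ is feasible}\,\}.
\]
At the given value of $t$, we have $V_1(t)=V_2(t)<\infty$. On $B$, the difference
$|t-c^2_j|-|t-c^1_j|$ is nondecreasing in $t$. So, as $t$ grows, the feasible set
for $V_1$ grows and that for $V_2$ shrinks. The minimand strictly decreases in $t$
for $k=1$ and strictly increases for $k=2$. If $V_1=V_2<\infty$ at both $t$ and
$t'>t$, we would get $V_1(t')<V_1(t)=V_2(t)<V_2(t')$, which is absurd. There are
countably many choices of $(B,\alpha,\bar\bz)$, and the proof is complete.
\end{proof}

\section{The Alternating Method}\label{sec:alter}

The alternating method of \cite[Section~4.1]{LPXYP} assigns each observation to an
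$\ell_q$-nearest center. It then moves each center to the mean ($p=2$) or to a
coordinatewise median ($p=1$) of its cluster. We say that it {\sl converges} if
the partition is eventually constant. We show that it can simulate any majority
network. That such networks simulate space-bounded machines is classical; see, for
example, \cite{Orponen}.

\begin{theorem}\label{th:alter}
Let $K=2$ and $(p,q)\in\{(2,1),(1,2)\}$. For every $n$ there are $N=n^{O(1)}$
observations in $[-1,1]^{N/2}$ and a start from which the alternating method
enters a cycle of length at least $2^n$. Deciding whether it converges from a
given start is PSPACE-hard. Both constructions remain valid, and involve no
assignment ties, when each coordinate of the data is perturbed by at most
$N^{-3}$.
\end{theorem}

\begin{proof}
A majority network iterates $u\mapsto\sgn(Mu)$ on vectors of signs $\pm1$. Here
$M$ has entries in $\{0,\pm1\}$, zero diagonal, and an odd number of nonzero
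entries in each row. Two nodes that copy each other supply a constant, so copy,
NOT, AND, and OR gates are available. Given $f:\{0,1\}^n\to\{0,1\}^n$, take a
layered circuit of depth $D\ge2$ for $f$, and identify its outputs with its
inputs. Initialize every layer with its values on an input $b$. At time $t$, the
input layer holds $f^{\lceil t/D\rceil}(b)$. The network is thus eventually
constant if and only if the orbit of $b$ is. A counter modulo $2^n$ gives a cycle
of length at least $2^n$. The step map of a polynomial-space machine that idles
after accepting, and flips a bit forever after rejecting, gives PSPACE-hardness.

To simulate the network, replace each node by four copies, each reading all copies
of its inputs. We keep the notation $M$, now a $d\times d$ matrix. The states $u$
are constant on copies, so $|(Mu)_s|\ge4$. The data are $N=2d$ points $\pm\xi^s$.
A state $u$ stands for the partition with $u_s\xi^s$ in cluster $1$ and
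$-u_s\xi^s$ in cluster $2$. Its centers have the form $\pm c$, and we start from
the centers of the initial state. We must show that the next partition is
$u'\triangleq\sgn(Mu)$.

For $(p,q)=(2,1)$, let $\xi^s_s=1$, and $\xi^s_j=M_{sj}/(2d)$ for $j\ne s$. The
mean $c$ satisfies $1/(2d)\le u_jc_j\le3/(2d)$. The identity
$|a+b|-|a-b|=2\sgn(ab)\min\{|a|,|b|\}$ gives
\[
\|\xi^s+c\|_1-\|\xi^s-c\|_1=2c_s+(Mu)_s/d,
\]
which has sign $u'_s$ and modulus at least $1/d$.

For $(p,q)=(1,2)$, let $\chi$ be $1$ on two copies of each node and $-1$ on the
other two. Let $\xi^s_s=d$. For $j\ne s$, let $\xi^s_j=M_{js}$ if this is nonzero,
and $\xi^s_j=\chi_s$ otherwise. Then
$\sum_s\sgn(u_s\xi^s_j)=(Mu)_j+u_j(1-\chi_j)$ has sign $u'_j$ and modulus at least
$2$. Only one of the numbers $u_s\xi^s_j$ differs from $\pm1$, so both middle
order statistics equal $u'_j$. Thus $c=u'$, and
\[
\|\xi^s+c\|^2-\|\xi^s-c\|^2=4\langle\xi^s,u'\rangle
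\]
has sign $u'_s$ and modulus at least $4$.

A perturbation of at most $\delta=1/(8d^2)$ per coordinate moves each coordinate
of a mean or a median by at most $\delta$. It changes the first comparison by at
most $4d\delta<1/d$, and the second by at most $26d\delta<4$. The same holds for
$-\xi^s$, so the sequence of partitions is unchanged. Dividing the second data set
by $d$ places it in $[-1,1]^d$, with tolerance $\delta/d=N^{-3}$.
\end{proof}

\gap

\noindent{\bf Conclusion.}
In the $\ell_{2,1}$ model, observations can impose exact linear and absolute-value
constraints on three centers, whatever small noise they carry. As a result, the
finite termination of exact PIP cannot be strengthened to a polynomial bound, even
in the smoothed sense. General position of the data cannot replace the separation
condition either. For both mixed pairs, small noise also fails to make the
alternating method converge.

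\gap

\noindent{\bf Questions left open.}
Our noise level is inverse polynomial and our dimension grows. We do not know the
smoothed complexity of PIP for constant noise, for two clusters, or for $p=q=1$,
where the objective does not jump at ties. We also do not know whether
Theorem~\ref{th:sat} has an analogue for $(p,q)=(1,2)$, where the position of an
observation does not cancel from its constraint.

\end{document}
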